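# Higher-order clustering without listing motifs

Claude

*Autonomous unpublished manuscript*

**Motif-based clustering reveals the higher-order organization of a network, but it starts by listing or counting motif instances. Here we show that this step is unnecessary. For every fixed motif, an algorithm that only reports which nodes lie in some instance can be converted, with polylogarithmic overhead, into one that finds a nearly linear number of weighted instances preserving every motif cut and the motif Laplacian. The result holds for motifs of any size, including induced, directed and anchored motifs. For cliques the converse also holds, so the two problems have the same complexity. As one consequence, every undirected four-node motif other than the clique can be clustered in matrix multiplication time, although counting its instances exactly is as hard as counting four-cliques.**

Small subgraphs, or motifs, often describe the function of a network better than its edges do. Benson, Gleich and Leskovec [1] proposed to cluster a network by minimizing the motif conductance

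$$\phi_M(S)=\mathrm{cut}_M(S,\bar S)\big/\min(\mathrm{vol}_M(S),\mathrm{vol}_M(\bar S)).$$

The motif $M$ has $k$ nodes, at least two of which are designated as anchors. The cut counts instances with anchors on both sides, and the volume counts occurrences of anchors in $S$. Their method forms the matrix $W_M$ of co-occurrence counts and sweeps over an eigenvector of its Laplacian.

They point out two obstacles. First, $W_M$ can be much larger than the network, even for the open wedge. Second, with four or more anchors the motif cut is not a quadratic form, so $W_M$ only approximates it. Hypergraph sparsifiers [2–4] retain every motif cut with few instances. However, they are built from the list of all instances, and an $n$-node network can have $\Theta(n^k)$ of these.

Here we replace the list by a much weaker primitive. A *presence query* specifies node sets $U_1,\dots,U_k$. It asks which nodes take part in an instance whose $i$th node lies in $U_i$ for every $i$. Its size is $\sum_i|U_i|$. The answer is one bit for each node of each set, with no counts and no instances.

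We prove (Theorem 9) that **presence queries of total size $\tilde O(n)$, and $\tilde O(n)$ further time, suffice to find $\tilde O(n)$ weighted instances that preserve all motif cuts and the motif Laplacian within a factor $1\pm\varepsilon$.** The notation $\tilde O$ hides a power of $\varepsilon^{-1}\log n$ that depends only on $k$. The algorithm has three steps.

- Step 1: Use presence queries to estimate motif degrees and to find pairs of nodes that often occur together.
- Step 2: Arrange the instances in a few layers of well-connected clusters, without seeing them.
- Step 3: Sample each layer by repeatedly splitting its nodes at random, while gluing together pairs that often occur together.

Known detection methods then give the following running times. Here $a$ is the arboricity of the network and $\omega$ is any admissible exponent for matrix multiplication. Structural motifs are induced subgraphs, and functional motifs need not be induced. All motifs in the table are connected.

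| Motif | Anchors | Time |
|---|---|---|
| Structural undirected wedge or four-node path | all nodes | $\tilde O(an)$ |
| Functional tree | any | $\tilde O(an)$ |
| Directed three-node motif | any | $\tilde O(\min(a^2n,n^\omega))$ |
| Structural undirected four-node non-clique | all nodes | $\tilde O(\min(a^2n,n^\omega))$ |
| Structural undirected $k$-node non-clique | all nodes | $\tilde O(n^{k-1})$ |
| Functional motif of treewidth $t$ | any | $\tilde O(n^{t+1})$ |

The fourth row includes the semi-clique used for collaboration networks in [1]. For these motifs, even the sum of the entries of $W_M$ is as hard to compute exactly as the number of four-cliques, up to an additive $O(n^\omega)$ [5].

Earlier work lists the instances [1–4], uses quantum search [6], or obtains only one approximate count or one sample from detection [7, 8]. The closest result is that of Kapralov et al. [9]. They preserve the cuts of functional motifs by a sparse subgraph, in the smaller of the listing time and $\tilde O(n^{\omega\lceil k/3\rceil})$. They also prove that no such subgraph exists in general for structural motifs. Our output is a list of instances, to which that lower bound does not apply.

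The powers of $\log n$ below are large. Our result concerns asymptotic complexity, and we make no claim of a practical implementation.

## S1 Derivation and analysis of the sparsification method

We fix notation, carry out the three steps, and combine them in Section S1.6.

### S1.1 Review of standard tools

Constants may depend on $k$. We write $\ell=\lceil\log_2 n\rceil$ and count arithmetic operations. We assume $1/n\le\varepsilon\le1/2$, since for smaller $\varepsilon$ we can test all $n^k$ tuples. Every auxiliary accuracy will be at least $(\varepsilon/\ell)^{O(1)}$. All algorithmic statements hold with probability $1-n^{-C}$, for any desired constant $C$.

Besides Chernoff bounds, we use three facts.

- If $Y$ is a function of independent variables, and changing the $i$th changes $Y$ by at most $c_i$, then $\mathbb E e^{\xi(Y-\mathbb EY)}\le\exp(\xi^2\sum_i c_i^2/8)$ for all real $\xi$ [10].
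- If $c$ has independent standard Cauchy entries, then $\langle y,c\rangle$ is distributed as $\|y\|_1$ times a standard Cauchy variable.
- A symmetric diagonally dominant system with polynomially bounded condition number can be solved to inverse polynomial accuracy in nearly linear time [11].

For a weighted graph $\Gamma$ with Laplacian $L$, write $\mathcal E_\Gamma(x)=x^TLx=\sum_{\{u,v\}}\Gamma_{uv}(x_u-x_v)^2$.

### S1.2 Definition of presence queries and motif energies

Let $\mathcal R\subseteq V^k$ be any set of tuples with distinct entries, where $|V|=n$. Let $\mathcal A\subseteq[k]$ be a set of $r\ge2$ anchor positions.

To represent a motif, we may take $\mathcal R$ to be its embeddings in the network. For a structural motif with every node an anchor, we may instead take all orderings of its instances. In both cases each instance corresponds to the same number of tuples, and we ignore this factor. Directions, signs and colors only affect the definition of $\mathcal R$.

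A *box* is a product $U=U_1\times\dots\times U_k$, and its size is $|U|=\sum_i|U_i|$. We regard $\mathcal R\cap U$ as a $k$-partite hypergraph whose *vertices* are the pairs $(i,v)$ with $v\in U_i$. A presence query returns its non-isolated vertices. The *codegree* of two vertices is the number of its tuples that contain both.

For $x\in\mathbb R^V$, let $x_e\in\mathbb R^{\mathcal A}$ list the values at the anchors of $e$. For $\mathcal S\subseteq\mathcal R$, define

$$\mathcal E_{\mathcal S}(x)=\sum_{e\in\mathcal S}\ \sum_{i<j\in\mathcal A}(x_{e_i}-x_{e_j})^2,\qquad \mathcal E=\mathcal E_{\mathcal R}.$$

Thus $\mathcal E$ is the quadratic form of the motif Laplacian.

A *penalty* $g$ is the square of a seminorm on $\mathbb R^{\mathcal A}$ that vanishes exactly on constant vectors. Constants may depend on $g$. By equivalence of norms, $\sum_e g(x_e)=\Theta(\mathcal E(x))$. The penalty $\max_{i,j}(y_i-y_j)^2$ gives the motif cut when $x$ is an indicator vector.

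### S1.3 Estimating degrees and codegrees

One presence query answers a question for all vertices at once. To exploit this, we need an estimator whose questions do not depend on earlier answers. We apply the method of Addanki, McGregor and Musco [12] recursively. The first lemma is a form of the count-min sketch [13].

**Lemma 1.** *Let $y\ge0$ be a vector indexed by $O(\ell)$-bit names. Let $G$ be a set function with $\max_{v\in T}y_v\le G(T)\le\sum_{v\in T}y_v$. Suppose $\sum_v\min(y_v/\theta,1)\le s$, where $s\ge1$ and $\theta>0$ are known. There is a random list of $O(s\ell^2)$ sets, independent of $y$ and $G$, with the following property. From $(1\pm\delta)$-estimates of $G$ on the list, with $\delta\le1/2$, we can compute in time $\mathrm{poly}(s,\ell)$ a sparse vector $\hat y$ with $|\hat y_v-y_v|\le\delta y_v+4\theta$ for all $v$.*

*Proof.* Draw $O(s\ell)$ sets, each containing each index independently with probability $1/(4s)$. By Markov's inequality and repetition, every $v$ lies in a set whose other entries sum to less than $\theta$.

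For each set and each bit position, also query the members whose names have a 1 in that position. Form a candidate name by writing 1 where the answer exceeds $2\theta$. Every $v$ with $y_v>4\theta$ becomes a candidate.

For a candidate $v$, let $\hat y_v$ be the least estimate among the drawn sets that contain it. This lies between $(1-\delta)y_v$ and $(1+\delta)(y_v+\theta)$. Set all other entries to zero. ∎

**Lemma 2.** *Let $U$ be a box. Each of the following takes $\tilde O(1)$ presence queries on sub-boxes and $\tilde O(|U|)$ time.*

*(a) Estimate all degrees in $\mathcal R\cap U$ within $1\pm\delta$.*

*(b) Given $\tau$ such that all degrees are $\tilde O(\tau)$, list every pair of codegree at least $\tau$ and no pair of codegree below $\tau/4$.*

*Proof.* We claim that the size of an unknown set $\mathcal Q\subseteq X_1\times\dots\times X_j$, with $j<k$, can be estimated within $1\pm\delta$ in $\tilde O(1)$ time. The estimator only learns which of $\tilde O(1)$ random boxes meet $\mathcal Q$, and these boxes are drawn independently of $\mathcal Q$.

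For $j=0$ one test suffices. For $j\ge1$, let $y_v$ count the tuples that start with $v$. Let $G(T)$ count the distinct suffixes of tuples that start in $T$. By induction we can estimate $G(T)$, and $G$ satisfies the hypothesis of Lemma 1.

For $h=1,2,4,\dots$, let $\psi_h$ be the tent function that equals $h$ at $h$ and vanishes outside $[h/2,2h]$. It is 2-Lipschitz, and $\sum_h\psi_h(y)=y$ for nonnegative integers $y$. Only $O(\ell)$ values of $h$ matter.

Suppose we know a bound $Z\ge|\mathcal Q|$. Let $\delta_1$ be a small multiple of $\delta/\ell$, and let $K$ be a large multiple of $\ell/\delta_1^2$. Sample $S\subseteq X_1$ at rate $p=\min(1,Kh/Z)$. Apply Lemma 1 on $S$ with accuracy $\delta_1/100$ and $\theta=\delta_1h/100$. A Chernoff bound allows $s=200K/\delta_1$. For $v\in S$ we obtain

$$|\psi_h(\hat y_v)-\psi_h(y_v)|\le\delta_1h\cdot\mathbf 1[h/4\le y_v\le4h].$$

At most $8pZ/h$ sampled indices have $y_v\ge h/4$. Also, $p^{-1}\sum_{v\in S}\psi_h(y_v)$ is within $\delta_1Z$ of $\sum_v\psi_h(y_v)$. Both facts follow from Chernoff bounds. Summing $p^{-1}\sum_{v\in S}\psi_h(\hat y_v)$ over $h$ therefore estimates $|\mathcal Q|$ within $\delta Z/8$.

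Draw the tests in advance for every relevant power of two $Z$, and start from the trivial upper bound. If the estimate is below $Z/4$, then $Z/2$ is still an upper bound, and we halve $Z$. Otherwise $|\mathcal Q|\ge Z/8$, and we return the estimate. If $Z$ falls below 1, we return zero. This proves the claim.

For (a), apply the claim to the tuples through each vertex of position $i$, using the same random boxes for all these vertices. One presence query performs one test for all of them.

For (b), fix two positions $i\ne j$. For each vertex $u$ in position $i$, apply Lemma 1 to its codegrees with position $j$, taking $\theta=\tau/20$ and $\delta=1/10$. Use the same random sets for all $u$, and estimate $G$ by (a). List the pairs whose estimate is at least $\tau/2$. ∎

### S1.4 Decomposing the instances into layers

We cluster nodes by their personalized PageRank distributions. Let $\Gamma$ be a weighted graph with Laplacian $L$. Let $\nu\ge0$ be node weights that are supported on at most $n$ nodes and are nonzero on each component. Put $D_\nu=\mathrm{diag}(\nu)$.

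The matrix $\pi=(L+D_\nu)^{-1}D_\nu$ is nonnegative, and its rows $\pi_u$ sum to one. Write $t_{uv}=\|\pi_u-\pi_v\|_1$. Call a pair *near* if $t_{uv}\le1$ and *far* otherwise. Part (a) below is an entropy argument of the kind used for random walks in [14].

**Lemma 3.** *(a) $\sum_{\{u,v\}}\Gamma_{uv}\|\sqrt{\pi_u}-\sqrt{\pi_v}\|_2^2\le\|\nu\|_1\log n$. Moreover, $t_{uv}\le2\|\sqrt{\pi_u}-\sqrt{\pi_v}\|_2$.*

*(b) If a weighted graph $F$ has degrees at most $\nu$ and joins only near pairs, then $\mathcal E_F\le8\mathcal E_\Gamma$.*

*Proof.* (a) Fix $b$ with $\nu_b>0$, and put $p_u=\pi_u(b)$. Then $(L+D_\nu)p=\nu_b\mathbf 1_b$, and $p$ is positive exactly on the component of $b$. Taking the inner product with $\log p$ on that component gives

$$\sum_{\{u,v\}}\Gamma_{uv}(p_u-p_v)(\log p_u-\log p_v)\le\sum_u\nu_up_u\log(1/p_u).$$

Use $(\sqrt s-\sqrt t)^2\le(s-t)(\log s-\log t)$ and sum over $b$. Each $\pi_u$ has entropy at most $\log n$, which gives the first bound. The second is the Cauchy–Schwarz inequality.

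(b) Put $q_u=\sum_b\pi_u(b)(x_u-x_b)^2$. A near pair has $\sum_b\min(\pi_u(b),\pi_v(b))\ge1/2$. Hence $(x_u-x_v)^2\le4(q_u+q_v)$, and

$$\mathcal E_F(x)\le4\sum_u\nu_uq_u=8x^T(D_\nu-D_\nu\pi)x=8\min_y\big[y^TLy+(x-y)^TD_\nu(x-y)\big].$$

The first equality holds because $D_\nu\pi$ is symmetric with row sums $\nu$. Now take $y=x$. ∎

A family $\mathcal F$ of boxes *covers* the tuples in their union. Its *mass* is $\sum_{U\in\mathcal F}|\mathcal R\cap U|$. Let $d_v$ count the pairs $(U,e)$ with $U\in\mathcal F$, $e\in\mathcal R\cap U$ and $v$ an anchor of $e$. Lemma 2 gives weights $\mu$ with $d\le\mu\le2d$.

A *layer* consists of a family $\mathcal F$, these weights $\mu$, and a partition $\mathcal P$ of $V$. It *captures* a tuple if $\mathcal F$ covers the tuple and all its anchors lie in one part. Its quadratic form is

$$Q(x)=\sum_{P\in\mathcal P}\min_t\sum_{v\in P}\mu_v(x_v-t)^2.$$

The captured tuples have energy at most $rQ$, since $\sum_{i<j}(y_i-y_j)^2\le r\sum_i(y_i-t)^2$ for all $t$. The next lemma builds a layer that captures most of the mass.

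**Lemma 4.** *Given $\mathcal F$ and $\alpha\le1$, with $|\mathcal F|$ and $1/\alpha$ both $\tilde O(1)$, we can use $\tilde O(1)$ queries and $\tilde O(n)$ time to find:*

*(a) a layer on $\mathcal F$ with $Q\le16|\mathcal F|\alpha^{-1}\mathcal E$;*

*(b) a family of $O(\ell|\mathcal F|)$ boxes, of mass $O(\alpha^{1/4}\ell^3)\,\mathrm{mass}(\mathcal F)$, that covers every tuple covered by $\mathcal F$ but not captured.*

*Proof.* Let $\Gamma_{uv}$ count the pairs $(U,e)$ in which $u$ and $v$ are both anchors. The degrees of $\Gamma$ are $(r-1)d$. Make isolated nodes singleton parts, and take $\nu=\alpha(r-1)d$ on the others. If $B$ is the random walk matrix of $\Gamma$, then

$$\pi=\alpha\sum_{i\ge0}(1+\alpha)^{-i-1}B^i.$$

We first approximate $f=\pi c$ for a Cauchy vector $c$, whose entries we may assume to be at most $n^{O(1)}$ in magnitude. Lemma 2 estimates every entry of $\Gamma\mathbf 1_T$ to small relative error: restrict one anchor position to $T$ and read the degrees in another. By binary expansion, we can then apply $B$ to a nonnegative vector with small relative error and inverse polynomial additive error in each entry.

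Apply the first $O(\ell/\alpha)$ terms of the series to the positive and negative parts of $c$. For any $\eta'=1/\tilde O(1)$, this gives $\hat f$ with

$$|\hat f_u-f_u|\le\eta'\big((\pi|c|)_u+1\big).$$

Put $\eta=\alpha^{1/4}/100$, and let $\eta'$ be a small multiple of $\eta^2/\ell$. The truncated entries of $|c|$ have mean $O(\ell)$. So the error bound exceeds $\eta$ with probability at most $\eta$, and this event depends only on $c$.

Draw a uniform shift $s\in[0,1)$, and label $u$ by $\lfloor\hat f_u+s\rfloor$. Repeat independently $O(\ell)$ times. Let $\mathcal P$ group the nodes whose labels all agree.

A far pair has $|f_u-f_v|>2$ with probability greater than $1/4$. Hence every far pair is separated with high probability. On each part $P$, place the complete graph with weights $\nu_u\nu_v/\nu(P)$. The resulting graph has degrees at most $\nu$ and energy at least $\alpha Q/2$. Lemma 3(b) and $\mathcal E_\Gamma\le|\mathcal F|\mathcal E$ give (a).

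One label separates $u$ and $v$ with probability at most

$$4\eta+\mathbb E\min(1,|f_u-f_v|)=O(\eta+\sqrt{t_{uv}}),$$

because a Cauchy variable has a finite moment of order $1/2$. By Lemma 3(a), the $\Gamma$-weighted mean of $t_{uv}^2$ is at most $8\alpha\log n$. By Jensen's inequality, $\mathcal P$ cuts an expected fraction $O(\alpha^{1/4}\ell^2)$ of the weight of $\Gamma$.

Name the parts by $\ell$-bit strings. For each box, ordered pair $(i,j)$ of distinct anchor positions, and bit, restrict position $i$ to nodes where that bit is 0 and position $j$ to nodes where it is 1. These boxes cover the required tuples. Their mass is at most $\ell$ times the cut weight. Repeating the construction $O(\ell)$ times and keeping the least estimated mass proves (b). ∎

Repeated use of Lemma 4 would create too many boxes. The next lemma resets their number by discarding tuples of negligible energy.

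**Lemma 5.** *Suppose we have $\tilde O(1)$ layers whose forms sum to $Q_{\rm tot}$, a family $\mathcal F$ of $\tilde O(1)$ boxes, and a set $\mathcal D$ of tuples with $\mathcal E_{\mathcal D}\le Q_{\rm tot}$. Suppose every tuple is captured, lies in $\mathcal D$, or is covered by $\mathcal F$. Let $1\le K=\tilde O(1)$.*

*With $\tilde O(1)$ queries and $\tilde O(n)$ time, we can find a family $\mathcal F'$ of $O(\ell)$ boxes and mass $O(K\ell^2)\,\mathrm{mass}(\mathcal F)$. The tuples covered by $\mathcal F$ but not by $\mathcal F'$ have energy at most $8Q_{\rm tot}/K$.*

*Proof.* Assume $\mathcal F$ has positive mass. For each part of positive weight in each layer, add a new center. Join it to each node of the part, using that node's weight in the layer. This graph $\Gamma$ has $\tilde O(n)$ edges. Minimizing $\mathcal E_\Gamma$ over the values at the centers gives $Q_{\rm tot}$.

Let $\mu$ be the weights of $\mathcal F$. Take $\nu_v=Kr(\mu_v+\mu(V)/n)$ on $V$ and $\nu=0$ at the centers. For two independent Cauchy vectors, compute $f=\pi c$ and $f'=\pi c'$ within $1/100$ using a linear solver. Add an independent uniform shift to each. Let $A\subseteq V$ contain the nodes where both fractional parts lie in $[0,1/4)$. Let $B\subseteq V$ contain those where both lie in $[1/2,3/4)$.

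If $u\in A$ and $v\in B$, then $|f_u-f_v|$ and $|f'_u-f'_v|$ both exceed $1/5$. This has probability $O(t_{uv}^2)$. Conversely, if $1<t_{uv}\le2$, then $f_v-f_u$ and $f'_v-f'_u$ both lie in $[0.45,0.55]$ with constant probability. The shifts then place $u$ in $A$ and $v$ in $B$ with constant probability.

Draw $O(\ell)$ such pairs $(A,B)$. For each of them and each ordered pair $(i,j)$ of distinct anchor positions, include in $\mathcal F'$ the box with $U_i=A$, $U_j=B$ and all other factors $V$.

With high probability, $\mathcal F'$ covers every tuple with a far pair of anchors. The anchor pairs of the tuples covered by $\mathcal F$ but not by $\mathcal F'$ therefore form a graph of near pairs. Its degrees are at most $\nu/K$. Lemma 3(b), minimized over the centers, gives the energy bound.

The expected mass of $\mathcal F'$ is $O(\ell)\sum_{e\in\mathcal R}\sum_{i<j\in\mathcal A}t_{e_ie_j}^2$. Tuples covered by $\mathcal F$ contribute $O(\mathrm{mass}(\mathcal F))$ to the double sum. The other tuples have energy at most $(r+1)Q_{\rm tot}\le(r+1)\mathcal E_\Gamma$. Apply this inequality to each vector $u\mapsto\sqrt{\pi_u(b)}$ and sum over $b$. By Lemma 3(a), these tuples contribute

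$$O(\|\nu\|_1\ell)=O(K\ell)\,\mathrm{mass}(\mathcal F).$$

Again, repeat $O(\ell)$ times and keep the least estimated mass. ∎

**Lemma 6.** *With $\tilde O(1)$ queries and $\tilde O(n)$ time, we can find $O(\ell)$ layers of $O(\ell^6)$ boxes each, such that $Q_{\rm tot}\le\kappa\mathcal E$ with $\kappa=\tilde O(1)$. The tuples captured by no layer have energy at most $\varepsilon\mathcal E$.*

*Proof.* Start with $\mathcal F=\{V^k\}$ and $\mathcal D=\emptyset$. A round applies Lemma 4 five times and then Lemma 5 once, replacing $\mathcal F$ each time. The tuples dropped by Lemma 5 join $\mathcal D$, a set used only in the analysis. Perform $R=k\ell+1$ rounds, stopping early if the mass is zero.

Every family has $O(\ell^6)$ boxes. Hence $Q_{\rm tot}\le\kappa\mathcal E$ throughout, for a bound $1\le\kappa=O(\ell^7/\alpha)$. Take $K=8R\kappa/\varepsilon$. Since $Q_{\rm tot}$ only grows,

$$\mathcal E_{\mathcal D}\le(\varepsilon/\kappa)Q_{\rm tot}\le\varepsilon\mathcal E$$

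throughout. In particular, the hypothesis of Lemma 5 holds.

A round multiplies the mass by

$$O(K\ell^2)\cdot O(\alpha^{1/4}\ell^3)^5=O(\alpha^{1/4}\ell^{25}/\varepsilon).$$

Choose $\alpha$ so that this is at most $1/2$. The mass is an integer that starts at most $n^k$, so it ends at zero. ∎

### S1.5 Algorithm for sampling instances

We now come to the main step. We must find actual instances, and the sample must be accurate on exponentially many cuts at once.

Suppose we color the vertices with two colors and keep the monochromatic tuples. This subsamples the tuples and divides the problem into two disjoint smaller ones. It fails when two vertices usually occur together, since separating them removes most of their degree. We therefore detect such pairs and glue them. A tuple can be glued at most $k-1$ times, which keeps the recursion small.

Let $\mathcal H$ be a $k$-partite $k$-uniform hypergraph on $O(n)$ vertices, accessed by presence queries. Suppose all its degrees are at most $\Delta_0$, where $1\le\Delta_0\le n^{O(1)}$. Fix an accuracy $\delta$ and a small constant $c>0$, and set

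$$D=\lceil\log_{4/3}\Delta_0\rceil+1,\qquad\eta=\frac1{2D},\qquad\theta=\frac{c\eta^2}{\ell},$$

$$\Lambda_{k+1}=1,\qquad\Lambda_b=\frac{8k^2(D+1)}{\delta}\Lambda_{b+1}.$$

A *call* of the algorithm has the following data:

- a partition of the $k$ positions into $b$ classes;
- for each class, a set of vertex-disjoint *blocks*, which are partial tuples on the positions of that class;
- a budget $\Delta$ and a weight $\lambda$;
- a set of *wanted* tuples of $\mathcal H$, each a union of $b$ blocks.

The *box of the call* consists of the vertices in its blocks. It may also contain unwanted tuples, which presence queries cannot exclude. Degrees and codegrees below count all tuples in the box.

The first call has $b=k$, singleton blocks, $\Delta=\Delta_0$ and $\lambda=1$, and every tuple is wanted.

> **Algorithm 1: one call of the sampler.**
>
> If $b=1$, output each wanted block with weight $\lambda$ and stop. Otherwise:
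>
> 1. *Prune.* Estimate all degrees within $1\pm1/3$. Delete each block containing a vertex whose estimate exceeds $2\Lambda_b\Delta$. Wanted tuples through deleted blocks are *lost*.
> 2. *Glue.* Apply Lemma 2(b) to the remaining box with $\tau=\theta\Delta$. Link two blocks of different classes if they contain the two ends of a listed pair. Greedily divide the links into matchings, each between two fixed classes. For each matching, make a child call that fuses those two classes, using the matched unions as its blocks. The other classes, $\Delta$ and $\lambda$ are unchanged. Pass each wanted tuple that contains a link to the first matching with one of its links.
> 3. *Split.* If $\theta\Delta>1$, color all unpruned blocks independently and uniformly with two colors. Make a child call for each color, with budget $(1+\eta)2^{1-b}\Delta$ and weight $2^{b-1}\lambda$. Pass it the remaining wanted tuples whose blocks all have that color.

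If $\theta\Delta\le1$, then every wanted tuple that survives pruning contains a link. So none remains for step 3.

Wanted sets are never stored. At a call with $b=1$, we test a block by one constant-size presence query and by checking the routing rule at its ancestors.

A call is *faulty* if some vertex lies in more than $\Delta$ wanted tuples, or if a use of Lemma 2 in the call fails. In the analysis, a faulty call does nothing, and its wanted tuples are *frozen*.

Let $w^*(e)$ be the weight of the call where $e$ is output, lost or frozen. Put $w^*(e)=0$ if a split separates $e$ while it is wanted. Let $w^{\rm lost}$ be the restriction of $w^*$ to the lost tuples.

**Lemma 7.** *There is a bound $J=\tilde O(1)$ with the following properties.*

*(a) Each vertex occurs in at most $J$ calls, and $\lambda\Delta\le2\Delta_0$ in every call. With high probability no call is faulty. The time, total query size and output size are then $\tilde O(n)$.*

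*(b) Let $f:\mathcal H\to[0,1]$ be supported on the tuples that meet a vertex set $S$. Then, for all real $\xi$,*

$$\mathbb E\exp\Big(\xi\sum_e(w^*(e)-1)f(e)\Big)\le\exp\big(O(\xi^2J\Delta_0^2|S|)\big).$$

*(c) $\mathbb E\,w^{\rm lost}(e)\le\delta/2$ for every tuple $e$.*

*Proof.* (a) A split multiplies the budget by at most $3/4$. So a chain of calls contains at most $D$ splits, and $\lambda\Delta\le(1+\eta)^D\Delta_0\le2\Delta_0$.

After pruning, degrees are at most $3\Lambda_b\Delta$. Each block thus has $O(\Lambda_b/\theta)$ links, and there are $O(\Lambda_b/\theta)$ matchings. A vertex enters only one child of a split. A call containing it is therefore determined by its depth and by the times and matchings of at most $k-1$ gluings. This gives $J=\tilde O(1)$. The resource bounds follow from Lemma 2.

Gluing cannot increase the number of wanted tuples at a vertex. For a split, fix a block and its color. The number of wanted tuples that stay with it has mean at most $2^{1-b}\Delta$. These tuples contain no links. So changing the color of another block changes this number by at most $\theta\Delta$, and these bounds can be taken to sum to at most $k\Delta$. By bounded differences, the new budget is exceeded with probability $\exp(-\Omega(\eta^2/\theta))$. For small $c$, a union bound shows that no call is faulty.

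(b) Reveal the calls one at a time, parents first. Track the sum of $f(e)$ times the current weight of $e$, including output, lost and frozen tuples. Only splits change this sum. A split preserves its conditional expectation, because each tuple survives with probability $2^{1-b}$.

Consider a split in a non-faulty call whose box contains $s$ vertices of $S$. Let $c_\beta$ be $2^k\lambda$ times the sum of $f$ over the wanted tuples through block $\beta$. It bounds the effect of recoloring $\beta$. By (a),

$$\max_\beta c_\beta=O(\Delta_0),\qquad\sum_\beta c_\beta=O(\Delta_0s).$$

Thus $\sum_\beta c_\beta^2=O(\Delta_0^2s)$. The increment $Y$ therefore satisfies $\mathbb E\exp(\xi Y-C\xi^2\Delta_0^2s)\le1$ conditionally on the past, for a constant $C$. The values of $s$ over all calls always sum to at most $J|S|$. Multiplying these conditional bounds proves (b).

(c) Let $\mathbb P_e$ be the law of the process in which each split where $e$ is wanted is conditioned to give all blocks of $e$ one color. The weight of $e$ is exactly the likelihood ratio of this law to the original one. Hence

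$$\mathbb E\,w^{\rm lost}(e)=\mathbb P_e[e\text{ is lost}].$$

Follow $e$ through its consecutive calls with a fixed value of $b$, conditioning on the history before the first of them. Let their budgets be $\Delta^{(0)},\Delta^{(1)},\dots$. In the first call, all degrees are at most $3\Lambda_{b+1}\Delta^{(0)}$. This follows from the parent's pruning, or from the hypothesis on $\mathcal H$ when $b=k$.

Fix a vertex $v$ of $e$ and a time $t\ge1$. There are two kinds of tuples through $v$ in the box of call $t$.

- Some meet another block of $e$. Since $e$ contained no link at call $t-1$, there are at most $k\theta\Delta^{(t-1)}\le\Delta^{(t)}$ of these.
- Each of the others meets at least $b-1$ blocks that are not blocks of $e$. Under $\mathbb P_e$, it stays with $e$ at each split with probability at most $2^{1-b}$. Their expected number is at most $3\Lambda_{b+1}\Delta^{(0)}2^{(1-b)t}\le3\Lambda_{b+1}\Delta^{(t)}$.

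Count the degree as zero if $e$ does not reach call $t$. The expected degree of $v$ is then at most $4\Lambda_{b+1}\Delta^{(t)}$, and this also holds for $t=0$.

The vertex $v$ causes a deletion only if its degree exceeds $\Lambda_b\Delta^{(t)}$. By Markov's inequality, this has probability at most $4\Lambda_{b+1}/\Lambda_b$. Sum over $k$ vertices, at most $D+1$ times, and at most $k$ values of $b$. ∎

We next remove the uniform degree bound and pass to real vectors.

**Lemma 8.** *Let $U$ be a box. Let $\mu_v\in\{0\}\cup[1,n^{O(1)}]$ bound the number of tuples of $\mathcal R\cap U$ with $v$ as an anchor. Fix a penalty $g$ and a set $\mathcal X\subseteq\mathcal R\cap U$ whose members can be recognized among the tuples of $\mathcal R\cap U$ in $\tilde O(1)$ time.*

*With time and total query size $\tilde O(n)$, we can find nonnegative weights $w$, supported on $\tilde O(n)$ tuples of $\mathcal X$, such that*

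$$\Big|\sum_{e\in\mathcal X}(w(e)-1)g(z_e)\Big|\le\delta\sum_v\mu_vz_v^2\qquad\text{for all }z\in\mathbb R^V.$$

*Proof.* We first treat labelings $\sigma$ of $V$ over an alphabet of size $n^{O(1)}$ with a blank symbol. Let $\mathrm{supp}\,\sigma$ be the set of non-blank nodes. Fix a function $F(e,\sigma_e)\in[0,1]$ of a tuple and its anchor labels. Assume it vanishes if $e\notin\mathcal X$ or all those labels are blank. For a given accuracy $\delta_1$, we will obtain

$$\Big|\sum_e(w(e)-1)F(e,\sigma_e)\Big|\le\delta_1\,\mu(\mathrm{supp}\,\sigma)\qquad\text{for all }\sigma.\tag{S1}$$

The construction does not depend on $F$, so (S1) holds for any constant number of such functions together.

*Equalizing degrees.* Remove nodes with $\mu_v=0$ from the anchor positions. Divide each anchor factor of $U$ by the dyadic range of $\mu$. In one resulting sub-box, let $\rho$ be the least lower endpoint of these ranges. The sub-box has at most $2n\rho$ tuples, and all its anchor nodes have $\mu_v\ge\rho$.

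Using Lemma 2, give each vertex of the sub-box a multiplicity $q\in\{1,2,4,\dots\}$ with

$$\deg/\rho\le q\le\max(1,4\deg/\rho).$$

The multiplicities sum to $O(n)$. Divide every factor again by multiplicity. This yields $O(\ell^{2k})$ pieces in all.

In a piece with multiplicities $q_1,\dots,q_k$, replace each vertex in position $i$ by $q_i$ clones. Replace each tuple by all its $q_*=\prod_iq_i$ copies. The resulting hypergraph has $O(n)$ vertices and degrees at most $\Delta_0=\rho q_*$. A query on clones is answered by a query, no larger, on the original vertices.

*Sampling.* Average $R$ independent runs of Algorithm 1 on this hypergraph, with accuracy $\delta_2$. In one run, the lost weight at a vertex is at most $2J\Delta_0$, and its mean is at most $\delta_2\Delta_0/2$. For a large enough $R=\tilde O(1)$, its average is at most $\delta_2\Delta_0$ at every vertex.

Only the labels of the anchor nodes of the piece matter. Suppose $s\ge1$ of them are non-blank, and let $S$ consist of their clones in anchor positions. Then

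$$|S|\ge s,\qquad\rho|S|\le4k\,\mu(\mathrm{supp}\,\sigma).$$

By Lemma 7(b), the average of $\sum_e(w^*(e)-1)F(e,\sigma_e)$ exceeds $\delta_2\Delta_0|S|$ in absolute value with probability at most $2\exp(-\Omega(\delta_2^2Rs/J))$. There are $n^{O(s)}$ relevant labelings. So $R=\tilde O(1)$ permits a union bound over all of them and all $s$.

Including the lost weight, the error of the output is at most $2\delta_2\Delta_0|S|$. Project the output to the original tuples, divide by $q_*$, and keep the members of $\mathcal X$. The error becomes at most $8k\delta_2\,\mu(\mathrm{supp}\,\sigma)$. Summing over the pieces, with $\delta_2$ small enough, proves (S1).

Taking one non-blank node in (S1) also shows that the $w$-weight of tuples with anchor $v$ is at most $2\mu_v$.

*Rounding.* Put $\gamma=\delta_1^{1/3}<1/2$. For each integer $j$, label $v$ as follows.

- If $|z_v|\le\gamma2^j$, use the blank, read as the value zero.
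- If $|z_v|>2^j$, use a symbol for "large".
- Otherwise, record $z_v/2^j$ rounded toward zero to a multiple of $\gamma$. Also record whether $|z_v|>2^{j-1}$.

These labels determine whether $\|z_e\|_\infty\in(2^{j-1},2^j]$. If so, and if $e\in\mathcal X$, let $F$ be $g$ of the rounded values, divided by the maximum of $g$ on $[-1,1]^{\mathcal A}$. Otherwise let $F=0$. This one function $F$ serves for all $z$ and $j$.

Since $g$ is Lipschitz on the cube, rounding changes $g(z_e)$ by $O(\gamma\|z_e\|_\infty^2)$. By the degree bounds, the total rounding error is $O(\gamma)\sum_v\mu_vz_v^2$. By (S1), the total sampling error is

$$O(\delta_1)\sum_j4^j\,\mu\{v:|z_v|>\gamma2^j\}=O(\delta_1/\gamma^2)\sum_v\mu_vz_v^2.$$

Take $\delta_1$ to be a small multiple of $\delta^3$. ∎

### S1.6 Sparsification theorem for motifs of any size

Lemma 8 bounds the error by the form of a layer. Lemma 6 bounds those forms by the motif energy. Together they give the main result.

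**Theorem 9 (Sparsification from presence queries).** *Fix $k$, the anchor positions, and a finite list of penalties. There is a randomized algorithm that, for any $\mathcal R$ on $n$ nodes, uses presence queries of total size $\tilde O(n)$ and $\tilde O(n)$ further time. With high probability it returns nonnegative weights $w$, supported on $\tilde O(n)$ tuples of $\mathcal R$, such that*

$$(1-\varepsilon)\sum_{e\in\mathcal R}g(x_e)\le\sum_{e\in\mathcal R}w(e)g(x_e)\le(1+\varepsilon)\sum_{e\in\mathcal R}g(x_e)$$

*for all $x\in\mathbb R^V$ and every listed penalty $g$.*

*If a query of size $N$ takes time $T(N)$, where $T(N)/N\ge1$ is nondecreasing, then the total time is $\tilde O(T(kn))$.*

*Proof.* Build the layers of Lemma 6. Assign each captured tuple to the first layer that captures it, and to the first box of that layer that contains it. This assignment can be evaluated in $\tilde O(1)$ time. Apply Lemma 8 to each box, with the weights of its layer and with $\mathcal X$ its assigned tuples. Its construction depends on $g$ only through the accuracy, so one sample serves all listed penalties.

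Fix $x$ and a layer. Obtain $z$ from $x$ by subtracting the $\mu$-weighted mean on each part of positive weight. An assigned tuple has all its anchors in one part, so $g(x_e)=g(z_e)$. Also $\sum_v\mu_vz_v^2=Q(x)$.

The total error on captured tuples is therefore

$$O(\delta\ell^6)\,Q_{\rm tot}(x)\le O(\delta\ell^6\kappa)\,\mathcal E(x).$$

The uncaptured tuples contribute $O(\varepsilon)\mathcal E(x)$. Take $\delta=\varepsilon/(\ell^6\kappa)$, use $\sum_eg(x_e)=\Theta(\mathcal E(x))$, and rescale $\varepsilon$.

Finally, every query has size $N_i\le kn$. Hence $\sum_iT(N_i)\le T(kn)\sum_iN_i/(kn)=\tilde O(T(kn))$. ∎

**Corollary 10.** *Within the same time, we obtain weighted instances that preserve the motif Laplacian, every motif cut and volume, and every motif conductance within $1\pm O(\varepsilon)$. If an instance exists, we can also find a set $S$ with*

$$\phi_M(S)\le(2+O(\varepsilon))\sqrt{c_r\phi^*},\qquad c_r=\frac{\lfloor r^2/4\rfloor}{r-1},$$

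*where $\phi^*$ is the least motif conductance. In particular, $c_2=c_3=1$.*

*Proof.* Use the penalties $\sum_{i<j}(y_i-y_j)^2$ and $\max_{i,j}(y_i-y_j)^2$. Volumes are sums of singleton cuts, which proves the first statement.

Form the motif adjacency matrix of the sample, which has $\tilde O(n)$ nonzero entries, and drop isolated nodes. A cut instance contributes between $r-1$ and $\lfloor r^2/4\rfloor$ cut pairs. Graph volume is $r-1$ times motif volume. So graph conductance lies between the sample's motif conductance and $c_r$ times it.

If the graph is disconnected, return a component. Otherwise, inverse iteration with the solver of [11] finds a nontrivial vector with normalized Rayleigh quotient at most $(1+\varepsilon)\lambda_2$. By Cheeger's inequality, its sweep gives conductance at most $\sqrt{2(1+\varepsilon)\lambda_2}$, and $\lambda_2$ is at most twice the least graph conductance. ∎

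The sample preserves the true motif cuts, so the guarantee of any other hypergraph conductance algorithm transfers in the same way. A weighted combination of motifs is handled by combining their samples.

### S1.7 Connections to sampling and sparsification

Keeping the monochromatic instances of a random coloring goes back to Pagh and Tsourakakis [15], who used it to estimate the number of triangles. Algorithm 1 adds gluing and recursion so that the sample controls every cut.

Turning additive errors on well-connected clusters into relative errors follows Spielman and Teng [16] and, for hypergraphs, Kapralov et al. [4]. Additive sparsifiers were studied in [3]. The hashing in Lemma 4 is that of Datar et al. [17].

Dell, Lapinskas and Meeks [7] reduce approximate counting and the sampling of one instance to a colorful decision oracle. Their oracle returns one bit, while ours returns one bit per vertex. We do not know whether a one-bit detection algorithm always yields a presence algorithm of the same speed.

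## S2 Computational complexity for specific motifs

We now implement the queries using known detection techniques. This proves the bounds in the table.

### S2.1 Functional motifs and three-node motifs

We may assume that the factors of a box are disjoint. Indeed, color $V$ randomly with $k$ colors, restrict $U_i$ to color $i$, and combine $O(\ell)$ repetitions [18]. After computing a degeneracy ordering once, we can extract the subgraph of a box of size $N$ in $O(aN)$ time. An adjacency matrix gives $O(N^2)$ instead.

For a graph $F$ on $[k]$, let $h_F(i,v)$ count the tuples of the box that have $v$ in position $i$ and contain all edges of $F$. Each edge may have a prescribed direction or type. All these counts can be computed in the following times.

- For a forest, dynamic programming takes $O(aN)$.
- For treewidth $t\ge1$, dynamic programming takes $O(N^{t+1})$.
- For a graph on at most four nodes other than $K_4$, the time is $O(\min(a^2N,N^\omega))$.

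In the last case, triangles, triangles with a pendant edge, and semi-cliques reduce to weighted triangle counts at edges. Four-cycles reduce to counts of two-step paths with common ends. Both kinds of counts follow from a constant number of matrix products. They also follow from the triangle list and quadrangle representation of Chiba and Nishizeki [19], which take $O(am)$ time on $m$ edges.

This handles functional motifs and directed triangles. For a structural directed wedge, count the paths with the prescribed edge types and subtract those whose ends are adjacent.

### S2.2 Structural motifs in undirected networks

We use the modular cancellation of Vassilevska Williams et al. [20], developed further in [21]. Let $M$ be connected, with every node an anchor. Let $\mathcal R$ contain all orderings of its instances.

Write $s(F)$ for the number of spanning subgraphs of $F$ isomorphic to $M$. By inclusion–exclusion, the degree of $(i,v)$ in a box with disjoint factors is

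$$\sum_F(-1)^{|E(F)|-|E(M)|}\,s(F)\,h_F(i,v),\tag{S2}$$

where $F$ ranges over the graphs on $[k]$.

It suffices to evaluate (S2) modulo a prime $p$. Keep each vertex independently with probability $1/2$. The degree of $(i,v)$ is then a multilinear polynomial of degree at most $k$ in the retention bits, with one monomial of coefficient 1 for each tuple. If the vertex is present, this polynomial is nonzero modulo $p$. It then takes a nonzero value with probability at least $2^{-k}$. So $O(\ell)$ repetitions answer the query.

If $M$ is not a clique, then $s(K_k)=k!/|\mathrm{Aut}(M)|\ge2$. Choosing $p$ to divide this number removes the clique term from (S2). Every other graph on $k$ nodes has treewidth at most $k-2$. This gives query time $\tilde O(N^{k-1})$, and $\tilde O(\min(a^2N,N^\omega))$ when $k=4$.

For the wedge, $p=3$ leaves only paths. For the four-node path, the proper supergraphs are the triangle with a pendant edge, the four-cycle, the semi-clique and $K_4$. They have $s(F)=2,4,6,12$, respectively, so $p=2$ again leaves only paths. Both motifs therefore have query time $\tilde O(aN)$. Theorem 9 now gives every row of the table.

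### S2.3 Equivalence for cliques

For cliques the reduction can be reversed. Given a box of size $N$, form a graph on its vertices. Join $(i,u)$ to $(j,v)$ when $i\ne j$ and $uv$ is an edge of the network. The $k$-cliques of this graph are exactly the tuples of $\mathcal R$ in the box.

A vertex lies in such a clique if and only if its singleton motif cut is positive. Any sparsifier that preserves motif cuts therefore answers the presence query. On the same graph, so does any algorithm that finds the nodes lying in no $k$-clique.

Together with Theorem 9, this shows that two tasks have the same complexity on $n$-node networks, for fixed $\varepsilon$, up to polylogarithmic factors and the $O(n^2)$ cost of reading the input. One is to preserve all $k$-clique cuts with $\tilde O(n)$ weighted cliques. The other is to find the isolated nodes of $W_M$, which the method of [1] discards in preprocessing.
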